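\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{{\mathbb E}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\R}{{\mathbf R}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\Q}{{\mathcal Q}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title{Convex Ensembles Beyond Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning from the convex hull of a class of pseudodimension $p$, and determine how far the Lipschitz assumption in the $O(1/\sqrt n)$ bounds of Nguyen, Ye and Bartlett can be weakened along the H\"older scale.
For losses that are H\"older of order $q$, the worst-case rate is $n^{-1/2}$ when $q>p/(p+1)$, and $n^{-q(p+1)/(2p)}$ when $q<p/(p+1)$.
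Our main result is that at $q=p/(p+1)$ the rate is
\[
\Theta\big(n^{-1/2}(\ln n)^{(p+2)/(2p+2)}\big),
\]
strictly between the lower and upper bounds given by metric entropy.
The lower bound uses linear threshold units, and holds for every algorithm that outputs a convex combination.
The upper bound rests on a strengthening of the classical entropy bound for convex hulls: the normalized approximation errors of each convex combination are square-summable over scales, as they are for a point in an ellipsoid.
We also show that the $O(1/\sqrt n)$ uniform bound for $\ell_q$ regression holds if and only if $q>p/(p+1)$.
\end{abstract}

\section{Introduction}

Ensemble methods average many basis models, and a standard explanation of their success is that averaging has no statistical cost.
\citet{nyb} give a general statement of this kind for their greedy convex ensembles.
If the basis class $\G$ has pseudodimension $p$ and the loss is Lipschitz, then the convex hull $\co(\G)$ can be learned at the rate $O(\sqrt{p/n})$, although its own pseudodimension can be infinite.
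In particular, this covers $\ell_q$ regression for $q\ge1$.

In this paper, we ask how much regularity the loss needs.
The basis class needs very little, since it can be learned at the rate $O(1/\sqrt n)$ under every H\"older loss.
For the convex hull, the Lipschitz condition is used in a contraction step, which reduces the problem to a linear one that cannot distinguish $\co(\G)$ from $\G$.
We find the exact worst-case rate, up to constants, for every $p$ and every H\"older exponent $q\in(0,1]$.

We first study the capacity of a convex hull at many scales simultaneously.
It is known that $2^j$ bits describe a member of $\co(\G)$ to accuracy $O(2^{-js})$, where $s=(p+1)/(2p)$, and that this is sharp for each $j$.
We show that the descriptions can be chosen so that no single function is this hard to describe at many scales.

Our second contribution is a matching pair of generalization bounds.
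The $O(1/\sqrt n)$ rate survives exactly when $q>p/(p+1)$.
At the critical exponent, the entropy integral gives $n^{-1/2}\ln n$, while single-scale lower bounds give $n^{-1/2}$.
Neither is correct: the power of the logarithm is $(p+2)/(2p+2)$.
The lower bound applies to all the greedy and non-greedy algorithms of \citet{nyb}, with any stopping rule.

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:theory} presents the results, and Section~\ref{sec:conclusion} concludes.
The longer proofs are in the appendix.

\section{Related Work}\label{sec:related}

Generalization bounds for convex combinations usually assume a Lipschitz loss.
\citet{kp} used contraction to obtain margin bounds, \citet{mmz} obtained faster rates for the quadratic loss, and \citet{nyb} treated Lipschitz functions of the residual or the margin.
Recently, \citet{nwg} considered $\ell_q$ objectives with $q<1$ for parametric classes, which have finite pseudodimension.
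We consider non-Lipschitz losses over the whole convex hull.

The metric entropy of convex hulls was bounded by \citet{bp}, \citet{vw} and \citet{carl}.
For halfspaces, \citet{sx} proved a matching entropy lower bound, and \citet{aghm} determined how many points can be shattered with a given margin.
Our rates for $q\ne p/(p+1)$ follow from such estimates by standard arguments, and we include short proofs to complete the picture.
The critical rate does not follow from them, and is the main new result.

Fractional powers of the logarithm are familiar from planar matching.
The exponent $3/4$, which is our exponent for $p=1$, was found for up-right matching by \citet{shor}, \citet{ls} and \citet{rt}.
Talagrand's ellipsoid theorem explains it through uniform convexity \citep[Section~4.1]{talagrand}, and \citet{vh} extended that theorem by interpolation.
Convex hulls are generally not uniformly convex, and enclosing them in an ellipsoid loses a polynomial factor.
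For example, if $e_1,e_2,\dots$ are orthonormal, an ellipsoid containing all the vectors $k^{-1/(2p)}e_k$ has $k$-th semi-axis of order at least $k^{-1/(2p)}$, whereas their hull has entropy numbers of order $k^{-1/2-1/(2p)}$.
We prove an analogue of the ellipsoid theorem for the hull of any set with polynomial covering numbers.

Our proofs borrow several ideas.
The upper bound uses Maurey's random approximation \citep{pisier} and a martingale square function estimate in the spirit of \citet{burkholder}.
The lower bound builds a function one scale at a time, as in \citet{akt} and \citet{shor}.
It also uses the embedding of a Sobolev ball into the hull of threshold units \citep{msx}, and a standard subsampling reduction from Rademacher averages to proper learning (see, e.g., \citealp{sridharan}).

\section{Theoretical Analysis}\label{sec:theory}

Let $\G$ be a class of functions from $\mathcal X$ to $[-1,1]$, and let $\co(\G)$ be the set of their finite convex combinations.
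We observe $n$ independent examples $(X_i,Y_i)$ from a distribution $P$ on $\mathcal X\times[-1,1]$.
For $0<q\le1$, a \emph{$q$-H\"older loss} is a function $\phi:\R\to[0,\infty)$ with $\phi(0)=0$ and $|\phi(u)-\phi(v)|\le|u-v|^q$.
The $\ell_q$ loss $|u|^q$ is an example.
The risk and the empirical risk are $R(f)=\E\phi(f(X)-Y)$ and $R_n(f)=\frac1n\sum_i\phi(f(X_i)-Y_i)$.
As usual, we assume that the suprema below are measurable.

Throughout, $p\ge1$ is an integer and
\[
\alpha=\frac{p}{p+1},\qquad s=\frac{p+1}{2p},\qquad\text{so that}\qquad s\alpha=\frac12,\qquad 1-\frac\alpha2=\frac{p+2}{2p+2}.
\]
The constants $c,C>0$, and those hidden in $\lesssim$ and $\gtrsim$, depend only on $p$, $q$ and the constant $A$ below.

\medskip\noindent{\bf Capacity measures}.
The pseudodimension $d_P(\G)$ is the largest $m$ for which there are points $x_i$ and thresholds $t_i$ such that $(\I(g(x_i)\ge t_i))_{i\le m}$ takes all $2^m$ values as $g$ ranges over $\G$.
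The covering number $N(\epsilon,\G)$ is the least number of balls of radius $\epsilon$ that cover $\G$.
\citet{haussler} showed that if $d_P(\G)\le p$, then in $L_2(\mu)$, for every probability measure $\mu$,
\begin{equation}\label{eq:cover}
N(\epsilon,\G)\le(A/\epsilon)^{2p}\qquad(0<\epsilon\le1),
\end{equation}
where $A$ is an absolute constant.

\subsection{A Multiscale Perspective}

The classical entropy bound for convex hulls can be stated as follows.

\begin{prop}[\citealp{vw}, Theorem 2.6.9]\label{prop:classical}
Let $\G$ be a subset of the unit ball of a Hilbert space satisfying \eqref{eq:cover}.
There are sets $T_0,T_1,\dots$ with $\ln|T_j|\lesssim2^j$ such that $\sup_j2^{js}\dist(f,T_j)\lesssim1$ for all $f\in\co(\G)$.
\end{prop}

Thus $\ln N(\epsilon,\co(\G))\lesssim\epsilon^{-2\alpha}$.\footnote{After their Theorem~1, \citet{nyb} quote this bound with $p/(p+2)$ in place of $\alpha$. That value corresponds to the exponent $p$ in \eqref{eq:cover}, and is too small for pseudodimension $p$. Their own theorems do not use it.}
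The exponent $s$ cannot be increased.
However, the supremum over scales can be replaced by a sum of squares, at the cost of slightly larger sets at the coarsest scales.

\begin{thm}\label{thm:square}
Let $\G$ be a subset of the unit ball of a Hilbert space satisfying \eqref{eq:cover}.
For every integer $J\ge1$ there are sets $T_0,\dots,T_J$ with $\ln|T_j|\lesssim2^j+J$ such that, for all $f\in\co(\G)$,
\[
\sum_{j=0}^J\big(2^{js}\dist(f,T_j)\big)^2\lesssim1 .
\]
\end{thm}

The proof arranges $\G$ in a tree, and views the weights of a convex combination as a martingale with respect to a reference measure on the leaves.
The difficulty is that \eqref{eq:cover} controls only the size of each level, so the tree can be very unbalanced.
We use a fixed point argument to choose, from a small family, a reference measure that suits the given weights at every level.

Next we give a class whose hull can spread such a square-summable budget over the scales as we wish.
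On $\mathcal X=[0,1]^p$, consider the signed linear threshold units
\[
\G_p=\{\pm\I(u^\top x\ge b):\ u\in\R^p,\ u_p>0,\ b\in\R\}.
\]
Call $f$ \emph{admissible} if it is in the $L_2(\mu)$-closure of $\co(\G_p)$ for every probability measure $\mu$ on $\mathcal X$.
Since our losses are H\"older, including admissible functions does not change any supremum or infimum over $\co(\G_p)$ of $R$, $R_n$ or $R-R_n$.

Fix a smooth $\chi:\R^p\to[0,1]$ that is supported in $(0,1)^p$ and equals $1$ on $[1/4,3/4]^p$.
Let $\Q_m$ be the partition of $\mathcal X$ into $m^p$ equal cubes.
For a cube $Q$, let $|Q|$ be its volume, $\chi_Q$ the copy of $\chi$ rescaled to $Q$, and the \emph{core} of $Q$ the concentric cube of half the side.

\begin{prop}\label{prop:example}
(a) $d_P(\G_p)\le p$.

\noindent(b) There is $\kappa=\kappa(p)\in(0,1]$ with the following property.
Take a finite sequence of numbers $\delta_j>0$ with $\delta_{j+1}\le\delta_j/2$, and functions $F_j=\sum_{Q\in\Q_{m_j}}t_{j,Q}\chi_Q$ with $|t_{j,Q}|\le2$.
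Let $v_j$ be the total volume of the cubes with $t_{j,Q}\ne0$.
If
\[
\Big(\max_j\delta_j^2m_j^{p+1}\Big)\sum_jv_j\le\kappa,
\]
then $f=\sum_j\delta_jF_j$ is admissible.
\end{prop}

\begin{proof}
(a) We first check that the halfspaces with $u_p>0$ cannot shatter $p+1$ points $x_i$.
Choose $a\ne0$ with $\sum_ia_i=0$ and $\sum_ia_ix_{i,l}=0$ for all $l<p$.
Then $\sum_ia_i(u^\top x_i-b)/u_p$ does not depend on $(u,b)$.
It is positive if some halfspace picks out $\{i:a_i>0\}$, and negative if some halfspace picks out $\{i:a_i<0\}$, so these cannot both occur.

Now suppose that $\G_p$ shatters some points with thresholds $t_i$, which must lie in $(-1,1]$.
If $t_i>0\ge t_l$, no $g\in\G_p$ has both $g(x_i)\ge t_i$ and $g(x_l)<t_l$, because no $g$ takes both signs.
If all $t_i$ are positive, the nonpositive functions contribute only the empty pattern, which a halfspace also produces.
The halfspaces then shatter the points, so there are at most $p$ of them.
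The case where all $t_i\le0$ is the same after complementing the patterns.

\medskip\noindent(b) Write $f(x)=\int\widehat f(\xi)e^{i\xi^\top x}d\xi$ and $\|f\|_*^2=\int(1+|\xi|)^{p+1}|\widehat f(\xi)|^2d\xi$.
The derivatives of $F_j$ of order at most $p+1$ have $L_2$ norm $\lesssim m_j^{p+1}\sqrt{v_j}$.
By Cauchy--Schwarz and Plancherel,
\[
|\langle F_j,F_l\rangle_*|\le\|(1+|\xi|)^{p+1}\widehat F_j\|_2\,\|\widehat F_l\|_2\lesssim m_j^{p+1}\sqrt{v_jv_l}.
\]
Hence $\|f\|_*^2\lesssim\sum_{j\le l}2^{j-l}\delta_j^2m_j^{p+1}\sqrt{v_jv_l}\lesssim\kappa$.

The rest is the argument of \citet{msx}.
Let $S_+$ be the set of unit vectors with $u_p>0$, with surface measure (a point mass if $p=1$).
In polar coordinates,
\[
f(x)=\int_{S_+}g_u(u^\top x)\,du,\qquad g_u(t)=\int_\R\widehat f(\lambda u)e^{i\lambda t}|\lambda|^{p-1}d\lambda,
\]
where $g_u$ is real and smooth.
For $|t|\le\sqrt p$ we have
$g_u(t)=g_u(-\sqrt p)\,\I(t\ge-\sqrt p)+\int_{-\sqrt p}^{\sqrt p}g_u'(b)\,\I(t\ge b)\,db$.
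So on $\mathcal X$, the function $f$ is an integral of threshold units against a signed measure.
By Cauchy--Schwarz and Plancherel, the total variation of this measure is at most
\[
\int_{S_+}\big(\|g_u\|_\infty+C\|g_u'\|_2\big)du
\lesssim\|\widehat f\|_1+\Big(\int|\xi|^{p+1}|\widehat f|^2\Big)^{1/2}\lesssim\|f\|_*.
\]
This is at most $1$ if $\kappa$ is small enough.
Since $\G_p$ is symmetric and contains $0$, there is then a random $g\in\G_p$ with $f(x)=\E g(x)$ for all $x\in\mathcal X$.
The average of $k$ independent copies of $g$ has expected squared $L_2(\mu)$ distance at most $1/k$ from $f$.
\end{proof}

\subsection{Generalization Error Bounds}

We measure uniform convergence and excess risk by
\[
U_n(\G,\phi)=\sup_P\E\sup_{f\in\co(\G)}\big(R(f)-R_n(f)\big),\qquad
M_n(\G,\phi)=\inf_{\hat f}\sup_P\Big(\E R(\hat f)-\inf_{f\in\co(\G)}R(f)\Big).
\]
Here $\hat f$ ranges over \emph{proper} learners, that is, possibly randomized algorithms with outputs in $\co(\G)$.
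Approximate empirical risk minimization shows that $M_n\le U_n$.
By McDiarmid's inequality, the inner supremum in $U_n$ is within $O(\sqrt{\ln(2/\delta)/n})$ of its mean with probability $1-\delta$, so it is enough to study expectations.
In this notation, the bounds that we extend read as follows.

\begin{thm}[\citealp{nyb}, Theorems 2 and 3]
If $d_P(\G)\le p$ and $\phi$ is a $1$-H\"older loss, then $M_n(\G,\phi)\le U_n(\G,\phi)=O(\sqrt{p/n})$.
\end{thm}

Our main result gives the exact rate for every H\"older exponent.

\begin{thm}\label{thm:main}
Let $0<q\le1$, and define
\[
r_n=\begin{cases}
n^{-1/2},&q>p/(p+1),\\
n^{-1/2}\,(\ln(en))^{(p+2)/(2p+2)},&q=p/(p+1),\\
n^{-q(p+1)/(2p)},&q<p/(p+1).
\end{cases}
\]
(a) If $d_P(\G)\le p$ and $\phi$ is a $q$-H\"older loss, then $M_n(\G,\phi)\le U_n(\G,\phi)\lesssim r_n$ for all $n$.

\noindent(b) There is a $q$-H\"older loss $\phi$ such that $U_n(\G_p,\phi)\ge M_n(\G_p,\phi)\gtrsim r_n$ for all $n$.
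For $q\ne p/(p+1)$ we can take $\phi(u)=|u|^q$.
For $q<p/(p+1)$ the lower bound holds even for improper learners and noiseless data.
\end{thm}

The critical rate has a simple interpretation.
A perturbation of size $a_j2^{-js}$ with $2^j$ degrees of freedom can lower the empirical risk by about $(a_j2^{-js})^q\sqrt{2^j/n}$.
When $q=\alpha$ this equals $a_j^\alpha/\sqrt n$, so all $J\approx\log_2n$ scales are equally useful.
Under the constraint $\sum_ja_j^2\le1$, the maximum of $\sum_ja_j^\alpha$ is $J^{1-\alpha/2}$.

Part (b) also shows that the power $2$ in Theorem~\ref{thm:square} is optimal.
With a power $\beta<2$, the proof of part (a) would give the logarithmic exponent $\max(1/2,1-\alpha/\beta)$, which is less than $1-\alpha/2$.

The loss that we use at the critical exponent is a Weierstrass function.
The $O(1/\sqrt n)$ bound fails there for the ordinary $\ell_q$ loss too, so we obtain the exact range of the uniform bound in Corollary~1 of \citet{nyb}.

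\begin{cor}\label{cor:lq}
Let $q>0$ and $\phi(u)=|u|^q$.
Then $U_n(\G,\phi)=O(1/\sqrt n)$ for every $\G$ with $d_P(\G)\le p$ if and only if $q>p/(p+1)$.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

Taking convex combinations preserves the $O(1/\sqrt n)$ rate of a class of pseudodimension $p$ for H\"older exponents above $p/(p+1)$, and in the worst case for no others.
We have determined the cost at and below this threshold, with constants that depend on $p$ and $q$.
Two questions remain at the threshold itself.
Our lower bound there is for proper learners, and we do not know whether predicting outside the hull can remove the logarithm.
Also, for the particular loss $|u|^{p/(p+1)}$, we have shown that $\sqrt n\,U_n$ can tend to infinity, but have not determined how fast.

\begin{thebibliography}{99}\small

\bibitem[Ajtai et~al.(1984)]{akt}
M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4, 1984.

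\bibitem[Alon et~al.(2021)]{aghm}
N.~Alon, A.~Gonen, E.~Hazan and S.~Moran. Boosting simple learners. In \emph{STOC}, 2021.

\bibitem[Ball and Pajor(1990)]{bp}
K.~Ball and A.~Pajor. The entropy of convex bodies with ``few'' extreme points. In \emph{Geometry of Banach Spaces}. Cambridge University Press, 1990.

\bibitem[Burkholder(1966)]{burkholder}
D.~L. Burkholder. Martingale transforms. \emph{Annals of Mathematical Statistics}, 37, 1966.

\bibitem[Carl(1997)]{carl}
B.~Carl. Metric entropy of convex hulls in Hilbert spaces. \emph{Bulletin of the London Mathematical Society}, 29, 1997.

\bibitem[Haussler(1995)]{haussler}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A}, 69, 1995.

\bibitem[Koltchinskii and Panchenko(2002)]{kp}
V.~Koltchinskii and D.~Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Annals of Statistics}, 30, 2002.

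\bibitem[Leighton and Shor(1989)]{ls}
T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9, 1989.

\bibitem[Mannor et~al.(2003)]{mmz}
S.~Mannor, R.~Meir and T.~Zhang. Greedy algorithms for classification: consistency, convergence rates, and adaptivity. \emph{JMLR}, 4, 2003.

\bibitem[Mao et~al.(2024)]{msx}
T.~Mao, J.~W. Siegel and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

\bibitem[Nguyen et~al.(2020)]{nyb}
T.~T. Nguyen, N.~Ye and P.~Bartlett. Greedy convex ensemble. In \emph{IJCAI}, 2020. arXiv:1910.03742.

\bibitem[H.~D. Nguyen et~al.(2026)]{nwg}
H.~D. Nguyen, J.~Westerhout and X.~Guo. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153, 2026.

\bibitem[Pisier(1981)]{pisier}
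G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.

\bibitem[Rhee and Talagrand(1988)]{rt}
W.~T. Rhee and M.~Talagrand. Exact bounds for the stochastic upward matching problem. \emph{Transactions of the AMS}, 307, 1988.

\bibitem[Shor(1986)]{shor}
P.~W. Shor. The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica}, 6, 1986.

\bibitem[Siegel and Xu(2024)]{sx}
J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics}, 24, 2024.

\bibitem[Sridharan(2011)]{sridharan}
K.~Sridharan. \emph{Learning from an Optimization Viewpoint}. PhD thesis, TTI-Chicago, 2011.

\bibitem[Talagrand(2014)]{talagrand}
M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

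\bibitem[van der Vaart and Wellner(1996)]{vw}
A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[van Handel(2018)]{vh}
R.~van Handel. Chaining, interpolation, and convexity. \emph{Journal of the European Mathematical Society}, 20, 2018.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:square}}

Put $\eta=1/(4p)$ and $\tau=1/(1+\eta)$, so that $s=1/2+2\eta$ and $4/5\le\tau<1$.
We write $\|w\|_\tau=(\sum_v|w_v|^\tau)^{1/\tau}$.

\begin{lem}\label{lem:round}
Let $e_1,\dots,e_d$ be in the unit ball of a Hilbert space, and let $k>0$ be real.
There is a set $S$ with $\ln|S|\lesssim\min(k,d)(1+|\ln(d/k)|)$ such that every $\sum_vw_ve_v$ with $\|w\|_\tau\le1$ is within $2k^{-1/2-\eta}$ of $S$.
\end{lem}

\begin{proof}
Let $t=k^{-1/\tau}$ and $S=\{t\sum_vz_ve_v:\ z\in\mathbf Z^d,\ \sum_v|z_v|^\tau\le3k\}$.
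Round each $w_v/t$ independently to an adjacent integer $z_v$ with mean $w_v/t$.
Then $\operatorname{Var}z_v\le\min(1,|w_v/t|)\le|w_v/t|^\tau$.
Also $\E|z_v|=|w_v/t|$, so $\E|z_v|^\tau\le|w_v/t|^\tau$.
Thus
\[
\E\sum_v|z_v|^\tau\le k,\qquad\E\Big\|\sum_v(tz_v-w_v)e_v\Big\|^2\le t^2k=k^{-1-2\eta}.
\]
By Markov's inequality, for some outcome both quantities are at most three times these bounds.
This proves the approximation claim.

For every $\lambda>0$ we have $\ln|S|\le3\lambda k+d\ln(1+2\sum_{z\ge1}e^{-\lambda\sqrt z})$.
The series is at most $2/\lambda^2$, and at most $2e^{1-\lambda}$ when $\lambda\ge1$.
Take $\lambda=d/k$ if $k\ge d$, and $\lambda=1+\ln(d/k)$ otherwise.
\end{proof}

Now consider a rooted tree with levels $V_0,\dots,V_H$, where $|V_i|\le2^i$ and all leaves are in $V_H$.
We identify a node $v$ with the set of leaves below it, and write $v^-$ for its parent.
For probability measures $\mu$ and $\nu$ on the leaves, with $\nu$ of full support, put
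\[
\rho_v=\mu(v)/\nu(v),\qquad\bar\rho_v=\max(\rho_v,\rho_{v^-}).
\]

\begin{lem}\label{lem:ref}
There is a family of at most $8^H$ probability measures of full support such that, for every $\mu$, some $\nu$ in the family satisfies $\sum_{v\in V_i}\bar\rho_v^{1/2}\le5\cdot2^i$ for all $1\le i\le H$.
\end{lem}

\begin{proof}
For $1\le i\le H$, fix a probability measure $\nu_i$ on the leaves that gives equal mass to the nodes of $V_i$.
Note that $\nu_H$ has full support.
The family consists of the measures $\sum_ik_i\nu_i/\sum_ik_i$, where the $k_i$ are positive integers with sum at most $3H$.
It has at most $\binom{3H}{H}\le8^H$ members.

Fix $\mu$.
For $\lambda$ in the probability simplex $\Delta\subset\R^H$, and for each leaf $z$, define
\[
\nu^\lambda=\frac12\sum_i\Big(\lambda_i+\frac1H\Big)\nu_i,\qquad
D_\lambda(z)=\max_{v\ni z}\frac{\mu(v)}{\nu^\lambda(v)},\qquad
\Gamma_i(\lambda)=\int D_\lambda^{1/2}\,d\nu_i .
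\]
The set $\{D_\lambda>t\}$ is a disjoint union of nodes with $\nu^\lambda(v)<\mu(v)/t$, so it has $\nu^\lambda$-measure at most $1/t$.
Integrating gives $\int D_\lambda^{1/2}d\nu^\lambda\le2$, and therefore $\sum_i\lambda_i\Gamma_i(\lambda)\le4$ for all $\lambda\in\Delta$.

The map $\Gamma:\Delta\to\R^H$ is continuous.
By Brouwer's theorem, some $\lambda$ equals the Euclidean projection of $\lambda+\Gamma(\lambda)$ onto $\Delta$.
This means that $\langle\Gamma(\lambda),\lambda'-\lambda\rangle\le0$ for all $\lambda'\in\Delta$.
Taking $\lambda'$ to be a vertex gives $\Gamma_i(\lambda)\le4$ for every $i$.

Let $\nu$ be the member of the family with $k_i=\lceil H\lambda_i+1\rceil$.
Then $\nu\ge\frac23\nu^\lambda$, so $\bar\rho_v\le\frac32D_\lambda(z)$ whenever $z\in v$.
Since $\nu_i(v)\ge2^{-i}$ for $v\in V_i$, we get $2^{-i}\sum_{v\in V_i}\bar\rho_v^{1/2}\le\sqrt{3/2}\,\Gamma_i(\lambda)\le5$.
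\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
\emph{Step 1: a martingale expansion.}
Let $H=(p+1)J$, so that $2\eta H=sJ$.
By \eqref{eq:cover}, for $0\le i\le H$ there is a set $V_i\subseteq\G$ of at most $2^i$ points such that every member of $\G$ is within $C2^{-2\eta i}$ of $V_i$.
Regard these sets as disjoint, join each point of $V_i$ to a nearest point of $V_{i-1}$, and delete the nodes of depth less than $H$ with no descendant in $V_H$.
In the resulting tree, the leaves below a node of $V_i$ form a set of diameter $\lesssim2^{-2\eta i}$.

Each $f\in\co(\G)$ is within $C2^{-sJ}$ of the mean $f_\mu$ of some probability measure $\mu$ on the leaves.
Choose $\nu$ for this $\mu$ by Lemma~\ref{lem:ref}.
Let $b_v$ be the mean of $\nu$ conditioned on $v$, and put
\[
e_v=b_v-b_{v^-},\qquad w_v=\nu(v)(\rho_v-\rho_{v^-}).
\]
Then $\|e_v\|\lesssim2^{-2\eta i}$ for $v\in V_i$.
The sum of $\nu(v)e_v$ over the children of any node is zero, so
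\[
\sum_{v\in V_i}w_ve_v=\sum_{v\in V_i}\mu(v)e_v=\sum_{v\in V_i}\mu(v)b_v-\sum_{v\in V_{i-1}}\mu(v)b_v.
\]
Summing over $i$ gives
\begin{equation}\label{eq:expand}
f_\mu=b_{\rm root}+\sum_{i=1}^H\sum_{v\in V_i}w_ve_v .
\end{equation}

\emph{Step 2: square-summable coefficients.}
Define
\[
h_i^2=\sum_{v\in V_i}\nu(v)(\rho_v-\rho_{v^-})^2\,\bar\rho_v^{\,-1-\eta},
\]
omitting the nodes with $\rho_{v^-}=0$, for which $\rho_v=w_v=0$.
For $x>0$ and $y\ge0$, Taylor's theorem gives
\[
y^{1-\eta}\le x^{1-\eta}+(1-\eta)x^{-\eta}(y-x)-\tfrac12\eta(1-\eta)(y-x)^2\max(x,y)^{-1-\eta}.
\]
Take $x=\rho_{v^-}$ and $y=\rho_v$, multiply by $\nu(v)$, and sum over $v\in V_i$.
The linear terms cancel among siblings.
With $E_i=\sum_{v\in V_i}\nu(v)\rho_v^{1-\eta}$, we obtain $\frac12\eta(1-\eta)h_i^2\le E_{i-1}-E_i$.
As $E_0=1$ and $E_H\ge0$, it follows that $\sum_ih_i^2\lesssim1$.

Next, factor
\[
|w_v|=\Big(\nu(v)^{1/2}|\rho_v-\rho_{v^-}|\,\bar\rho_v^{\,-(1+\eta)/2}\Big)\cdot\big(\nu(v)\bar\rho_v\big)^{1/2}\cdot\bar\rho_v^{\,\eta/2}.
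\]
We have $\sum_{v\in V_i}\nu(v)\bar\rho_v\le2$ and $1/\tau=\frac12+\frac12+\eta$.
H\"older's inequality and Lemma~\ref{lem:ref} give
\begin{equation}\label{eq:coef}
\|(w_v)_{v\in V_i}\|_\tau\le\sqrt2\,h_i\Big(\sum_{v\in V_i}\bar\rho_v^{1/2}\Big)^\eta\le3h_i2^{\eta i}.
\end{equation}

\emph{Step 3: the sets $T_j$.}
Define $\bar h_i\ge h_i$ by $H\bar h_i^2=\lfloor Hh_i^2\rfloor+1$.
Then $\sum_i\bar h_i^2\lesssim1$.
The numbers $H\bar h_i^2$ are positive integers with sum at most $CH$, so the pair $(\nu,\bar h)$ takes at most $e^{CJ}$ values as $f$ varies.

Fix such a pair, which determines $b_{\rm root}$ and all the $e_v$, and fix $0\le j\le J$.
For each $i$, apply Lemma~\ref{lem:round}, rescaled according to \eqref{eq:coef} and the bound on $\|e_v\|$, to the $i$-th inner sum of \eqref{eq:expand}.
Use $d=2^i$, padding with zero vectors, and
\[
k=\begin{cases}2^{j}\,2^{j-i},&i<j,\\2^{j}\,2^{-\eta(i-j)},&i\ge j.\end{cases}
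\]
This gives a set $S_{ij}$ that approximates the sum with error
\[
\lesssim\bar h_i2^{-\eta i}k^{-1/2-\eta}\le\bar h_i\,2^{-js}\,2^{-\eta|i-j|/4},
\]
where we used $s=1/2+2\eta$ and $\eta\le1/4$.
Moreover,
\[
\sum_i\ln|S_{ij}|\lesssim\sum_{i<j}2^i(1+j-i)+\sum_{i\ge j}2^{j-\eta(i-j)}(1+i-j)\lesssim2^j .
\]
Let $T_j$ be the union, over all pairs $(\nu,\bar h)$, of the sumsets $b_{\rm root}+S_{1j}+\dots+S_{Hj}$.
Then $\ln|T_j|\lesssim2^j+J$ and
\[
2^{js}\dist(f,T_j)\lesssim2^{-s(J-j)}+\sum_{i=1}^H2^{-\eta|i-j|/4}\,\bar h_i .
\]
By Young's convolution inequality, the right side has bounded $\ell_2$ norm over $0\le j\le J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Fix the sample, and identify functions with vectors in $\R^n$ under the norm $\|t\|^2=\frac1n\sum_it_i^2$.
Let $Z(t)=\frac1n\sum_i\epsilon_i\phi(t_i-Y_i)$, where the $\epsilon_i$ are independent uniform signs.
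By symmetrization, it suffices to show that $\E_\epsilon\sup_{f\in\co(\G)}Z(f)\lesssim r_n$.

Jensen's inequality gives $\frac1n\sum_i(\phi(t_i-Y_i)-\phi(t_i'-Y_i))^2\le\|t-t'\|^{2q}$.
Hence $|Z(t)-Z(t')|\le\|t-t'\|^q$, and by Hoeffding's inequality,
\[
\Pr\big(\sqrt n\,|Z(t)-Z(t')|>u\|t-t'\|^q\big)\le2e^{-u^2/2}.
\]
Let $J=\lceil\log_2(2n)\rceil$.
If $q\ne\alpha$, take the sets $T_j$ from Proposition~\ref{prop:classical} and put $N_j=2^j$.
If $q=\alpha$, take them from Theorem~\ref{thm:square} and put $N_j=2^j+J$.
Set $T_{-1}=\{0\}$, and let $W\ge0$ be the least number such that
\[
|Z(t)-Z(t')|\le W\sqrt{N_j/n}\,\|t-t'\|^q\qquad\text{for all }0\le j\le J,\ t\in T_j,\ t'\in T_{j-1}.
\]
A union bound gives $\Pr(W>u)\le2\sum_je^{(C-u^2/2)N_j}$, so $\E W\lesssim1$.

Write $d_j(f)=\dist(f,T_j)$, and telescope $Z(f)-Z(0)$ along the nearest points to $f$ in $T_{-1},\dots,T_J$.
Since $\E Z(0)=0$, $d_{-1}(f)\le1$ and $N_{j+1}\le2N_j$,
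\[
\E_\epsilon\sup_fZ(f)\lesssim\sup_f\Big[d_J(f)^q+\frac1{\sqrt n}\Big(\sqrt{N_0}+\sum_{j=0}^J\sqrt{N_j}\,d_j(f)^q\Big)\Big].
\]
For $q\ne\alpha$, this is $\lesssim2^{-Jsq}+n^{-1/2}\sum_{j\le J}2^{j(1/2-sq)}\lesssim r_n$.

For $q=\alpha$, write $d_j(f)=a_j2^{-js}$, where $\sum_ja_j^2\lesssim1$.
Then $d_j(f)^\alpha=a_j^\alpha2^{-j/2}$, and the bound is
\[
\lesssim n^{-1/2}\Big(\sqrt J+\sum_{j=0}^Ja_j^\alpha\Big)\lesssim n^{-1/2}J^{1-\alpha/2}\lesssim r_n,
\]
by H\"older's inequality and $\alpha<1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\noindent{\bf The case $q>\alpha$}.
Take $\phi(u)=|u|^q$, $X=0$, and $Y\in\{-1,1\}$ with mean $\gamma$ or $-\gamma$, where $\gamma=1/(4\sqrt n)$.
The better of the constants $\pm1\in\G_p$ has risk $(1-\gamma)2^{q-1}$.
A prediction $u\in[-1,1]$ with $u\,\E Y\le0$ has risk at least $\frac12((1-u)^q+(1+u)^q)\ge2^{q-1}$.
The two sample distributions have total variation distance at most $1/2$ by Pinsker's inequality.
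So under one of them, the learner makes such a prediction with probability at least $1/4$, and $M_n\gtrsim n^{-1/2}$.

\medskip\noindent{\bf The case $q<\alpha$}.
Take $\phi(u)=|u|^q$, $m=\lceil(2n)^{1/p}\rceil$ and $\delta=(\kappa m^{-p-1})^{1/2}$.
For independent uniform signs $\sigma_Q$, the function $f=\delta\sum_{Q\in\Q_m}\sigma_Q\chi_Q$ is admissible by Proposition~\ref{prop:example}.
Let $X$ be uniform on the centers of the cubes, and let $Y=f(X)$.
The optimal risk is zero.
At least half of the centers are missing from the sample, and at each of them any prediction $u$ has expected loss $\frac12(|u-\delta|^q+|u+\delta|^q)\ge\delta^q/2$.
Thus, for some choice of signs, the expected risk is at least $\delta^q/4\gtrsim n^{-sq}$.

\medskip\noindent{\bf The case $q=\alpha$}.
Put $\delta_j=32^{-j}$ and
\[
\psi(u)=\sum_{j\ge1}\delta_j^\alpha\cos(\pi u/\delta_j),\qquad\phi(u)=c_0\big(\psi(0)-\psi(u)\big).
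\]
Since $0<\alpha<1$, we have $|\psi(u)-\psi(v)|\le\sum_j\delta_j^\alpha\min(2,\pi|u-v|/\delta_j)\lesssim|u-v|^\alpha$.
So $\phi$ is an $\alpha$-H\"older loss for a suitable $c_0=c_0(p)>0$.

Under $P_0$, let $X$ be uniform on $[0,1]^p$ and $Y=\sum_{j\ge1}\delta_j(1-\epsilon_j)/2$, where the $\epsilon_j$ are uniform signs, independent of each other and of $X$.
Let $Y^{>j}$ be the part of this sum with indices greater than $j$.
As $\delta_l/\delta_j$ is an even integer for $l<j$,
\begin{equation}\label{eq:digits}
\psi(u-Y)=\sum_{j\ge1}\delta_j^\alpha\,\epsilon_j\cos\big(\pi(u-Y^{>j})/\delta_j\big).
\end{equation}
In particular, $\E\psi(u-Y)=0$ for every $u$.
Let $(X_i,Y_i)$, $i\in[N]=\{1,\dots,N\}$, be independent draws from $P_0$, with signs $\epsilon_{ij}$.
For $I\subseteq[N]$, write $\Psi_I(f)=\sum_{i\in I}\psi(f(X_i)-Y_i)$.

\begin{lem}\label{lem:lower}
For all $N\ge N_*(p)$, we have $\E\sup_{f\in\co(\G_p)}\Psi_{[N]}(f)\gtrsim\sqrt N(\ln N)^{1-\alpha/2}$.
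\end{lem}

\begin{proof}
Let $J=\lfloor\frac14\log_{32}N\rfloor$, and for $J<j\le2J$ let $m_j=\lfloor(\kappa/(J\delta_j^2))^{1/(p+1)}\rfloor$.
For large $N$,
\begin{equation}\label{eq:mj}
1\le m_j^p\le N\qquad\text{and}\qquad\delta_j^\alpha m_j^{p/2}\gtrsim J^{-\alpha/2}.
\end{equation}

\emph{Construction.}
Start from $f_J=0$, and treat $j=J+1,\dots,2J$ in turn.
For $Q\in\Q_{m_j}$, let $n_Q$ be the number of $X_i$ in the core of $Q$.
For each such $i$, the number
\[
\cos\big(\pi f_{j-1}(X_i)/\delta_j+\pi\theta\big)
\]
has absolute value at least $1/\sqrt2$ for some $\theta\in\{0,1/2\}$.
Hence, by a fixed rule depending only on $f_{j-1}$ and the $X_i$, we can choose $\theta_Q\in\{0,1/2\}$ and a set $I_Q$ of at least $n_Q/2$ of these indices for which this holds with $\theta=\theta_Q$.
For $i\in I_Q$, let $\omega_i$ be the sign of that cosine.
Let $\sigma_Q$ be the sign of $\sum_{i\in I_Q}\omega_i\epsilon_{ij}$, with ties broken by an independent fair coin.
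Set
\[
f_j=f_{j-1}+\delta_j\sum_{Q\in\Q_{m_j}}\Big(\theta_Q+\frac{1-\sigma_Q}2\Big)\chi_Q .
\]
The final function $f=f_{2J}$ is admissible by Proposition~\ref{prop:example}.

By \eqref{eq:digits}, $\Psi_{[N]}(f)=\sum_{j\ge1}\delta_j^\alpha\sum_i\epsilon_{ij}C_{ij}$, where $C_{ij}=\cos(\pi(f(X_i)-Y_i^{>j})/\delta_j)$.
A level $j\notin(J,2J]$ contributes zero in expectation, because its signs are independent of $f$, $X_i$ and $Y_i^{>j}$.

\emph{The gain at one level.}
Fix $j\in(J,2J]$.
For $i\in I_Q$, the construction gives $\sigma_Q\omega_i\cos(\pi f_j(X_i)/\delta_j)\ge1/\sqrt2$.
Both $f-f_j$ and $Y_i^{>j}$ lie in $[0,3\delta_j/62]$, so
\begin{equation}\label{eq:phase}
\sigma_Q\omega_iC_{ij}\ge1/\sqrt2-3\pi/62\ge1/2 .
\end{equation}
Condition on all the $X_i$, and on the signs and coins of all levels other than $j$.
This fixes $f_{j-1}$, and the $\theta_Q$, $I_Q$ and $\omega_i$ of level $j$.
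The function $f$, and hence each $C_{ij}$, now depends on the remaining randomness only through $\sigma=(\sigma_Q)_{Q\in\Q_{m_j}}$.
If $i$ is in no $I_Q$, then $\E[\epsilon_{ij}\mid\sigma]=0$.
If $i\in I_Q$, then symmetry and exchangeability give $\E[\epsilon_{ij}\mid\sigma]=\beta_Q\sigma_Q\omega_i$, where
\[
\beta_Q=\frac1{|I_Q|}\,\E\Big|\sum_{i\in I_Q}\omega_i\epsilon_{ij}\Big|\ge\frac1{\sqrt{2|I_Q|}}
\]
by Khintchine's inequality.
By \eqref{eq:phase}, the conditional expectation of $\sum_i\epsilon_{ij}C_{ij}$ is therefore at least $\frac12\sum_Q\sqrt{|I_Q|/2}\ge\frac14\sum_Q\sqrt{n_Q}$.

Each $n_Q$ is binomial with mean $a=N(2m_j)^{-p}\ge2^{-p}$.
H\"older's inequality gives $\E\sqrt{n_Q}\ge a^{3/2}/(\E n_Q^2)^{1/2}\ge a^{3/2}/(a+a^2)^{1/2}\gtrsim\sqrt a$.
Summing over cubes and levels, and using \eqref{eq:mj},
\[
\E\Psi_{[N]}(f)\gtrsim\sum_{j=J+1}^{2J}\delta_j^\alpha\sqrt{Nm_j^p}\gtrsim\sqrt N\,J^{1-\alpha/2}.\qedhere
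\]
\end{proof}

It remains to turn this into a bound for learners.
Let $N=Kn$, where $K\ge N_*(p)$ is an integer to be chosen, and let $P$ be the empirical distribution of the $N$ examples above.
The risk under $P$ is $R(f)=c_0(\psi(0)-\Psi_{[N]}(f)/N)$.
A proper learner receives $n$ examples with independent uniform indices, and outputs $\hat f$.
Let $I$ be the set of these indices, so that $|I|\le n$ and $I$ is independent of the examples.

Given $I$, the examples outside $I$ are independent of $\hat f$, so $\E\Psi_{[N]\setminus I}(\hat f)=0$.
Every function has risk $c_0\psi(0)$ under $P_0$.
Thus $c_0\Psi_I(f)/|I|$ is the difference between the risk of $f$ under $P_0$ and its empirical risk on $I$.
Part (a), together with the fact that $nr_n$ is increasing, gives $\E\Psi_I(\hat f)\le Cnr_n$.
On the other hand, Lemma~\ref{lem:lower} gives $\E\sup_f\Psi_{[N]}(f)\ge cNr_N\ge c\sqrt K\,nr_n$.
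Hence
\[
\E\Big[R(\hat f)-\inf_{f\in\co(\G_p)}R(f)\Big]\ge\frac{c_0}{K}\big(c\sqrt K-C\big)r_n .
\]
Choose $K=K(p)$ with $c\sqrt K\ge2C$.
Then some realization of $P$ forces expected excess risk $\gtrsim r_n$. \qed

\subsection{Proof of Corollary~\ref{cor:lq}}

For $q\ge1$, the bound is Corollary~1 of \citet{nyb}.
Theorem~\ref{thm:main} covers all $q<1$ except $q=\alpha$.
We show that $\sqrt n\,U_n(\G_p,|\cdot|^\alpha)\to\infty$.

Let $X$ be uniform on $[0,1]^p$ and $Y=0$.
Put $m_j=32^j$, and for $Q\in\Q_{m_j}$, $j\ge1$, define
\[
Z_Q=\sqrt{n/|Q|}\,\Big(\E\chi_Q(X)^\alpha-\frac1n\sum_i\chi_Q(X_i)^\alpha\Big).
\]
Its variance is at least $(1-|Q|)\int\chi^{2\alpha}\ge2^{-p-1}$.
For two of these cubes with $Q'\subsetneq Q$, the covariance is at most $\sqrt{|Q'|/|Q|}\le32^{-p/2}$.
So the correlations along any chain of nested cubes are at most $2^{-1/2}$.

Fix $t>0$.
By Slepian's comparison with equicorrelated variables, there is $J$ such that any $J$ centered jointly Gaussian variables satisfying these variance and correlation bounds have maximum above $t$ with probability at least $2/3$.
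There are finitely many cubes of level at most $J$.
By the central limit theorem, for all large $n$, each point $x$ lies with probability at least $1/2$ in such a cube with $Z_Q>t$.

Let $\mathcal S$ consist of the maximal cubes of level at most $J$ with $Z_Q>t$.
They are disjoint, and $\E\sum_{Q\in\mathcal S}|Q|\ge1/2$.
The function $f=\sqrt\kappa\sum_{Q\in\mathcal S}|Q|^s\chi_Q$ is admissible by Proposition~\ref{prop:example}, applied with $\delta_j=(\kappa m_j^{-p-1})^{1/2}$ and $\sum_jv_j\le1$.
Since $s\alpha=1/2$,
\[
\sqrt n\,\big(R(f)-R_n(f)\big)=\kappa^{\alpha/2}\sum_{Q\in\mathcal S}|Q|\,Z_Q\ge\kappa^{\alpha/2}\,t\sum_{Q\in\mathcal S}|Q|.
\]
Thus $\liminf_n\sqrt n\,U_n\ge\kappa^{\alpha/2}t/2$, and $t$ was arbitrary. \qed

\end{document}
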